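# Test Set Sizing for Ridge Regression in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the train/test split that minimizes Dubbs's Integrity Metric for Gaussian ridge regression to within a bounded number of rows. The bound is uniform in the number of features $n$ and in their covariance. It requires bounded excess risk and a penalty that is comparable to the Bayes penalty and more than $2/3$ of it. The constant $2/3$ cannot be lowered. When the penalty is at most a constant times the smallest covariance eigenvalue, the $2/3$ condition is not needed, and we find the split up to rounding for all $n$ up to a fixed fraction of the number of rows $m$. The previous result for ridge regression gave two asymptotic terms for fixed $n$. We obtain the third term, which depends on the penalty, and show that the $m^{2/3}$ law fails for growing $n$ and for power-law spectra.

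## 1 Introduction

A row held out for testing cannot be used for fitting, so the size of a test set is a compromise. Dubbs [1, 2] chooses it so that the measured test error is as close as possible to the true noise level. In the model of [1], $X$ is $m\times n$ with independent $N(0,\Sigma)$ rows, $\Sigma$ is positive definite, and $y=Xb+\sigma\epsilon$. Here $b\sim N(0,c^2I)$, $\epsilon\sim N(0,I)$ and $X$ are independent. For a penalty $\alpha>0$ and a training size $p\in\{0,\dots,m-1\}$, the ridge estimate [3] and the Integrity Metric are

$$\hat b=(X_{1:p,:}^tX_{1:p,:}+\alpha I)^{-1}X_{1:p,:}^ty_{1:p},\qquad {\rm IM}(p)=E\left(\frac{\|X_{p+1:m,:}\hat b-y_{p+1:m}\|^2}{m-p}-\sigma^2\right)^2 .$$

We minimize IM while allowing all the parameters to vary with $m$. Let $\lambda_j$ be the eigenvalues of $\Sigma$, and put

$$d_j=\frac{\alpha}{\lambda_j},\qquad \tau=\frac{\alpha c^2}{\sigma^2},\qquad h=\frac{2-\tau}{n}\sum_j d_j .$$

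The Bayes penalty corresponds to $\tau=1$. For real $x\ge0$, define $s=s(x)\ge 0$ by

$$x=s+\sum_j\frac{s}{s+d_j}.$$

We use two pairs of functions of $x$:

$$v_1=\Big(1+\sum_j\frac1{s+d_j}\Big)\big(\tau+(1-\tau)s'\big)-1,\qquad u_1=v_1^2+2\sum_j\frac{(s+\tau d_j)^2}{(s+d_j)^4},$$

$$v_2=\frac{n}{x+h-n-1},\qquad u_2=\frac{n(n+2)}{(x+h-n-1)(x+h-n-3)}.$$

Let $F_i(x)=u_i+2(1+2v_i+u_i)/(m-x)$. We prove the following.

**Theorem 9.** *For each $A\ge2$ there is a $C$, depending only on $A$, with the following property. Suppose that $m\ge C$, $1/A\le\tau\le A$ and $s(m)\ge m/A$. Let $p^*$ be any minimizer of* IM.

*(i) If $\tau\ge 2/3+1/A$, then $F_1$ has a unique minimizer $x_1$ on $[0,m)$, and*
$$|p^*-x_1|\le \frac12+C\,\frac{m-x_1}{m}.$$

*(ii) If $\max_j d_j\le A$, then $F_2$ has a unique minimizer $x_2$ on $(n+3-h,m)$, and*
$$|p^*-x_2|\le\frac12+C\min\big(n^{1/3}m^{-2/3},\,m^{-1/2}\big).$$

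The condition $s(m)\ge m/A$ holds if $n\le(1-1/A)m$. It also holds, for every $n$, if ${\rm tr}\,\Sigma\le(A-1)\alpha$. Part (i) therefore allows $n>m$ and arbitrarily ill-conditioned $\Sigma$. Part (ii) says that the penalty is worth $h$ extra training rows: up to rounding, the best test set is the one least squares would use with $m+h$ rows.

The closest earlier result is [1, Theorem 6]. For fixed $n,\Sigma,\alpha,c,\sigma$, it gives the terms of $p^*$ of orders $m^{2/3}$ and $m^{1/3}$, with an unspecified lower-order remainder. Part (ii) covers that setting for every $\alpha>0$ and reduces the error to rounding. For least squares, [2] computes IM exactly and expands its minimizer; our $F_2$ is a shift of that formula. The exponent $2/3$ appeared earlier, in a simpler problem, in [4]. Other criteria for the split are studied in [5, 6, 7], and the variance of cross-validation in high dimension is studied in [8].

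The function $v_1$ is the known deterministic approximation to the ridge risk [9, 10], which has dimension-free error bounds [11, 12]. Such bounds do not locate $p^*$ closely. For fixed $n$, even a relative error of $1/p$ in the moments of the risk leaves a window of order $m^{1/3}$ rows. We instead estimate how the first two moments change when one row is added. We borrow three devices: writing the risk as a derivative of a resolvent trace [10, 11], combining Gaussian integration by parts with the Poincaré inequality [13], and separating large from small covariance eigenvalues [14].

## 2 Preliminaries

Let $Z$ be a $p\times n$ matrix of independent standard Gaussians, let $W=Z^tZ$, and let $z\sim N(0,I_n)$ be independent of $Z$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $\Delta g(p)=g(p+1)-g(p)$.

**Proposition 1.**

*(a) For smooth $g$ of polynomial growth together with its gradient, $E z_ig(z)=E\partial_ig(z)$ and ${\rm Var}\,g(z)\le E\|\nabla g(z)\|^2$. For a fixed matrix $V$, $E(z^tVz)^2\le3\|V\|_1^2$.*

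*(b) For $P\succeq0$, the $L^k$ norm of $\|P^{1/2}(W-pI)P^{1/2}\|$ is at most $C_k\big(\sqrt{p\|P\|\,{\rm tr}P}+{\rm tr}P\big)$.*

*(c) For $p\ge n+4$ and $t\ge1$, the probability that $\|W^{-1}\|^{1/2}\ge te\sqrt p/(p-n+1)$ is at most $t^{-(p-n+1)}$.*

*(d) For $p>n+5$,*
$$v_0(p):=Ez^tW^{-1}z=\frac n{p-n-1},\qquad u_0(p):=E(z^tW^{-1}z)^2=\frac{n(n+2)}{(p-n-1)(p-n-3)},$$
$$v_*(p):=Ez^tW^{-2}z=\frac{(p-1)\,v_0(p)}{(p-n)(p-n-3)},\qquad u_*(p):=E(z^tW^{-1}z)(z^tW^{-2}z)=\frac{(p-1)\,u_0(p)}{(p-n)(p-n-5)}.$$

*Proof.* Part (a) is standard, (b) is [15, Corollary 2], and (c) is [16, Proposition 10.4].

For (d), rotate $z$ to $\|z\|e_1$. Regress the first column of $Z$ on the others. This gives coefficients $g$ and an independent residual sum of squares $\chi\sim\chi^2_{p-n+1}$, with $W^{-1}e_1=(1,-g)/\chi$. The inverse moments of $\chi$ give $v_0$ and $u_0$. The formula for $v_0$ with $n-1$ columns gives $E\|g\|^2=(n-1)/(p-n)$, and hence $v_*$ and $u_*$. ∎

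Put $D={\rm diag}(d_j)$, $\theta=\tau-1$, $K=(W+D)^{-1}$ and $M=K(W+\tau D)K=K+\theta KDK$. Define

$$v(p)=E\,{\rm tr}M,\qquad u(p)=E(z^tMz)^2=E\big[({\rm tr}M)^2+2\,{\rm tr}M^2\big],\qquad w=1+2v+u.$$

**Lemma 2.** *We have $f(p):=\sigma^{-4}{\rm IM}(p)=u(p)+2w(p)/(m-p)$. Moreover $f\ge v^2$, and*
$$v(p)\ge\min(1,\tau)\,E\,{\rm tr}K,\qquad v(p)\ge\sum_j\frac{\tau}{d_j+\tau p}. \tag{1}$$

*Proof.* Rotate so that $\Sigma$ is diagonal, and write $X_{1:p,:}=Z\Sigma^{1/2}$. Given $Z$, the vector
$$\Sigma^{1/2}(\hat b-b)/\sigma=K\big(Z^t\epsilon_{1:p}-\alpha\Sigma^{-1/2}b/\sigma\big)$$
is $N(0,M)$. Its squared length $R$ thus has $ER=v$ and $ER^2=u$. Given $b$ and $\hat b$, the test residuals are independent $N(0,\sigma^2(1+R))$. Hence $f=ER^2+2E(1+R)^2/(m-p)$.

The first bound in (1) follows from $0\preceq KDK\preceq K$. For the second, take a Schur complement in
$$\begin{pmatrix}W+\tau D&W+D\\W+D&W+D/\tau\end{pmatrix}\succeq0$$
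to get $M\succeq(W+D/\tau)^{-1}$, and apply Jensen's inequality. ∎

We need the following functions of $x$:

$$\bar K=(sI+D)^{-1},\quad T_k={\rm tr}\bar K^k,\quad U_k={\rm tr}D\bar K^k,\quad \rho=\|\bar K\|,\quad\eta=T_3/T_2,\quad J=1+U_2 .$$

Then $x=s(1+T_1)$, $s'=1/J$ and $1+T_1=J+sT_2$. For $k,l\ge1$,

$$T_{k+l}\le T_kT_l\le T_1T_{k+l-1},\quad T_{k+1}\le\rho T_k,\quad U_{k+1}\le T_k,\quad sU_{k+1}\le U_k,\quad 0\le-T_k'\le k\rho T_k. \tag{2}$$

The second inequality is Chebyshev's sum inequality, and the others hold term by term. We use (2) freely.

Let $A_1=12A^3$. Call $x\ge0$ *regular* if $T_1(x)\le A_1$ and $\rho(x)\le\rho_0$. The regular points form an interval $[x_0,\infty)$.

Throughout, $1/A\le\tau\le A$. The constants $C$ and those in $O$, $\lesssim$ and $\asymp$ depend only on $A$. The number $\rho_0>0$ is chosen small in terms of these constants, which do not depend on it. The lower bound on $m$ is chosen last. At regular points,
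$$J\asymp1,\qquad s\asymp x,\qquad x\rho\lesssim1,\qquad T_2\lesssim\eta\le\rho .$$

In Lemmas 3–6, $p$ is a regular integer and the deterministic quantities are evaluated at $p$. Only finitely many moments of any random variable are used, and "bounded moments" refers to these.

**Lemma 3.** *Let $Y=\bar K^{-1/2}K\bar K^{-1/2}$. Then $\xi=1+\|Y\|$ has bounded moments.*

*Proof.* If $\min d_j\ge s$, then $\|Y\|\le2$. Otherwise $p\ge s\ge1/(2\rho_0)$. Put $\kappa=1/(2+2A_1)$ and $S=\{j:d_j\le\kappa s\}$. The equation for $s$ gives $|S|/(1+\kappa)\le p-s\le(1-2\kappa)p$, so $|S|\le(1-\kappa)p$.

Take $g$ with $g^t(W+D)g=1$, and split it as $g_S+g_{S^c}$. Outside $S$ we have $s+d_j\lesssim d_j$, so $\|\bar K^{-1/2}g_{S^c}\|\lesssim1$. Consequently $\|Zg_S\|\lesssim1+\|Z\bar K^{1/2}\|$. Also $\|\bar K^{-1/2}g_S\|^2\le2p\|g_S\|^2$. Maximizing $\|\bar K^{-1/2}g\|^2$ gives
$$\xi\lesssim1+p\|(Z_S^tZ_S)^{-1}\|\big(1+\|\bar K^{1/2}W\bar K^{1/2}\|\big),$$
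where $Z_S$ consists of the columns in $S$, and the last term is absent if $S$ is empty. Since $\kappa p$ is large, Proposition 1(b) and (c) finish the proof. ∎

A *word of degree $k$* is a product $V=KB_1\cdots KB_l$ of bounded length. The $B_i$ are deterministic and diagonal, with $|B_i|\lesssim\bar K^{k_i-1}$ entrywise, for integers $k_i\ge0$ summing to $k$. For example, $KD$, $KDK$ and $K^2$ have degrees $0$, $1$ and $2$. Let $\bar V$ be $V$ with each $K$ replaced by $\bar K$.

**Lemma 4.** *A word of degree $k$ satisfies ${\rm Var}({\rm tr}V)\lesssim T_{2k+1}$. If $k\ge1$, then*
$$|{\rm tr}V|\lesssim\xi^lT_k,\qquad E\,{\rm tr}V={\rm tr}\bar V+O(T_1T_k).$$
*If also $B_l=I$, then $\|V\|_1\lesssim\xi^lT_k$.*

*Proof.* With $\tilde B_i=\bar KB_i$, we have $V=\bar K^{1/2}Y\tilde B_1\cdots Y\tilde B_l\bar K^{-1/2}$. The bounds on $|{\rm tr}V|$ and $\|V\|_1$ follow from Hölder's inequality for Schatten norms.

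The gradient of ${\rm tr}V$ in $Z$ is a sum of $2l$ terms. Up to the order of the $B_i$, each is
$$-ZKB_1\cdots KB_lK=-(ZK\bar K^{-1/2})\,\tilde B_1Y\cdots\tilde B_lY\bar K^{1/2}.$$
Since $KWK\preceq K$, the first factor has norm at most $\xi^{1/2}$. By Hölder's inequality the squared Frobenius norm is $O(\xi^{2l+1}T_{2k+1})$. The Poincaré inequality gives the variance bound.

For the mean, let $P=(pI+D)^{-1}$ and $H=P^{1/2}(W-pI)P^{1/2}$. Then
$$P^{-1/2}KP^{-1/2}=(I+H)^{-1}=I-H+H(I+H)^{-1}H .$$
Here $\|(I+H)^{-1}\|\lesssim\xi$, and $\|H\|/\sqrt{T_1}$ has bounded moments by Proposition 1(b). Substitute this for each $K$ in ${\rm tr}V$. The terms linear in $H$ have mean zero. The terms with two or more factors $H$ contribute $O(T_1T_k)$. Finally, $P=\bar K(1+O(T_1))$ entrywise. ∎

Now replace $D$ by $\beta D+aI$, keeping $p$ fixed, so that $s$ varies too. Derivatives in $a$ and $\beta$ are taken at $(a,\beta)=(0,1)$ unless stated otherwise.

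**Lemma 5.** *For $i,l\in\{0,1\}$, we have $\partial_a^i\partial_\beta^l(E\,{\rm tr}K-T_1)=O(T_{2+i})$.*

*Proof.* Integration by parts in the last factor of $KZ^tZ$ gives
$$E[KW]=pEK-E[K\,{\rm tr}(KW)]-E[KWK].$$
Set $\hat s=p-n+{\rm tr}KD$, and put
$$\omega=E\hat s-s,\qquad \mathcal E=E[K-KDK]-E[(\hat s-E\hat s)K].$$
Using $KW=I-KD$, the identity becomes $EK-\bar K=(\mathcal E-\omega EK)\bar K$. Since $s=p-n+{\rm tr}\bar KD$, we also have $\omega={\rm tr}((EK-\bar K)D)$. Therefore, identically in $(a,\beta)$,
$$\omega=\frac{{\rm tr}(\mathcal E\bar KD)}{1+E\,{\rm tr}(K\bar KD)},\qquad E\,{\rm tr}K-T_1={\rm tr}(\mathcal E\bar K)-\omega\,E\,{\rm tr}(K\bar K). \tag{3}$$

Implicit differentiation gives
$$\partial_as=sT_2/J=O(1),\qquad\partial_\beta s=sU_2/J\in[0,s]. \tag{4}$$
Hence $\partial_\beta\bar K=O(\bar K)$ entrywise. It follows that $\partial_a\partial_\beta s=O(1)$, and then that $\partial_a^i\partial_\beta^l\bar K=O(\bar K^{1+i})$. Also $\partial_aK=-K^2$ and $\partial_\beta K=-KDK$. So $\partial_a^i\partial_\beta^l$ turns each word of degree $k$ occurring in (3) into a sum of words of degree $k+i$.

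Say that $g$ has *class $k$* if $\partial_a^i\partial_\beta^lg=O(T_{k+i})$ for $i,l\in\{0,1\}$. By Lemma 4 and (2), traces of words of degrees $k$ and $k'$, with $k+k'\ge1$, have covariance
$$O\big(\sqrt{T_{2k+1}T_{2k'+1}}\big)=O(T_{k+k'}).$$
Thus ${\rm tr}(\mathcal E\bar KD)$ and $E\,{\rm tr}(K\bar KD)$ have class 1, while ${\rm tr}(\mathcal E\bar K)$ and $E\,{\rm tr}(K\bar K)$ have class 2.

A product of functions of classes 1 and $k$ has class $k$, because $T_2T_k\lesssim T_{k+1}$. The denominator in (3) is at least 1, so $\omega$ has class 1. Hence $E\,{\rm tr}K-T_1$ has class 2. ∎

Let $\mathcal L=1-\theta\partial_\beta$, so that $M=\mathcal LK$. From (4),
$$-\partial_\beta T_1=U_2(1+T_1)/J\in[0,T_1],\qquad \partial_aT_1=(1+T_1)T_1' .$$
These give, for all $x\ge0$,
$$v_1=\mathcal LT_1=\sum_j\frac{\tau d_j+s(\tau-\theta/J)}{(s+d_j)^2},\qquad \frac{T_1}A\le v_1\le AT_1,\qquad v_1'=\mathcal L\,\frac{\partial_aT_1}{1+T_1}. \tag{5}$$
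Write $\mu_j=(s+\tau d_j)/(s+d_j)^2$ and $\Omega=\sum_j\mu_j^2$, so that $u_1=v_1^2+2\Omega$. A dot denotes $d/ds$.

**Lemma 6.** *We have*
$$v=v_1+O(T_2),\quad u=u_1+O(T_1T_2),\quad \Delta v=v_1'+O(T_3),\quad\Delta u=u_1'+O(T_1T_3).$$

*Proof.* Let
$$(V_1,V_2,V_3,V_4)=(K,\ KDK,\ K^2,\ K^2DK+KDK^2),$$
and put $t_i={\rm tr}V_i$ and $\gamma_i=z^tV_iz$. Let $\bar t=(T_1,-\partial_\beta T_1,-\partial_aT_1,\partial_a\partial_\beta T_1)$. Lemmas 4 and 5 give
$$\begin{aligned}Et_i&=\bar t_i+O(T_2),&{\rm Var}\,t_i&\lesssim T_3&&(i=1,2),\\ Et_i&=\bar t_i+O(T_3),&{\rm Var}\,t_i&\lesssim T_5&&(i=3,4).\end{aligned} \tag{6}$$
We have ${\rm tr}M=t_1+\theta t_2$, and $E\,{\rm tr}M^2=\Omega+O(T_1T_2)$ by Lemma 4. This proves the first two claims.

Append $z^t$ to $Z$ as a new row. By the Sherman–Morrison formula, $M$ becomes $M-N$, where
$$N=\mathcal L\frac{Kzz^tK}{1+\gamma_1}=\frac{V_1zz^tV_1+\theta(V_1zz^tV_2+V_2zz^tV_1)}{1+\gamma_1}-\frac{\theta\gamma_2V_1zz^tV_1}{(1+\gamma_1)^2}. \tag{7}$$
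Thus
$$-\Delta v=E\,{\rm tr}N,\qquad-\Delta u=E\big[2\,{\rm tr}M\,{\rm tr}N+4\,{\rm tr}MN-({\rm tr}N)^2-2\,{\rm tr}N^2\big]. \tag{8}$$

We have ${\rm tr}N=\phi(\gamma)$, where
$$\phi(t)=t_3g_3+t_4g_4,\qquad g_3=\frac1{1+t_1}-\frac{\theta t_2}{(1+t_1)^2},\qquad g_4=\frac\theta{1+t_1}.$$
By (5), $\phi(\bar t)=-v_1'$. The first two coordinates of $\gamma$, $t$ and $\bar t$ lie in the convex cone $0\le t_2\le t_1$. On this cone $g_i$ and $\tilde g_i=(t_1+\theta t_2)g_i$ are bounded, as are their first two derivatives. Also $|\tilde g_i|\lesssim t_1$.

First average over $z$. For $i=3,4$, integration by parts and the trace norm bound in Lemma 4 give
$$E_z[(\gamma_i-t_i)g_i(\gamma)]=2\sum_{l=1}^2E_z[\partial_lg_i(\gamma)\,z^tV_iV_lz]=O(\xi^CT_3).$$
A second-order Taylor expansion gives
$$E_zg_i(\gamma)-g_i(t)=O(\|V_1\|_F^2+\|V_2\|_F^2)=O(\xi^CT_2).$$
Since $t_i=O(\xi^CT_2)$ and $T_2^2\le T_1T_3$, we obtain $E_z{\rm tr}N=\phi(t)+O(\xi^CT_3)$.

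Next average over $Z$. Let $g$ be $g_i$ or $\tilde g_i$. By (6),
$${\rm Cov}(t_i,g(t))=O(\sqrt{T_5T_3})=O(T_1T_3),\qquad Eg(t)=g(Et)+O(T_3)=g(\bar t)+O(T_2).$$
So $E[t_ig(t)]=\bar t_ig(\bar t)+O(T_3|g(\bar t)|+T_1T_3)$. Together with ${\rm tr}M=O(\xi^CT_1)$, this yields
$$E\,{\rm tr}N=-v_1'+O(T_3),\qquad E[{\rm tr}M\,{\rm tr}N]=-v_1v_1'+O(T_1T_3).$$

It remains to treat the other terms in (8). By (7), $\|N\|_1\lesssim\|V_1z\|^2+\|V_2z\|^2$. The last two terms therefore contribute $O(T_2^2)=O(T_1T_3)$.

Setting $\gamma_1=\gamma_2=0$ in the final expression of (7) changes ${\rm tr}MN$ by at most
$$C\gamma_1\big(|z^tV_1MV_1z|+|z^tV_1MV_2z|\big).$$
This has mean $O(T_1T_3)$ by Cauchy–Schwarz. Lemma 4 now gives
$$E\,{\rm tr}MN=E\,{\rm tr}(V_1MV_1+2\theta V_1MV_2)+O(T_1T_3)=-\tfrac12\dot\Omega+O(T_1T_3).$$
Finally, $\dot\Omega=J\Omega'=\Omega'+O(T_1T_3)$. Substituting into (8) gives $\Delta u=2v_1v_1'+2\Omega'+O(T_1T_3)$. ∎

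From now on, "case (i)" and "case (ii)" refer to the hypotheses of Theorem 9. Put
$$(\bar v,\bar u,\zeta)=(v_1,u_1,\eta)\ \text{ in case (i)},\qquad(\bar v,\bar u,\zeta)=(v_2,u_2,T_2)\ \text{ in case (ii)},$$
and let $\bar w=1+2\bar v+\bar u$. In both cases $T_2\lesssim\zeta\lesssim\eta$ at regular points.

**Lemma 7.** *At every regular $x$,*
$$\bar w\asymp1,\quad-\bar v'\asymp T_2,\quad-\bar u'\asymp T_1T_2,\quad g''\ge(\eta/C-CT_2)|g'|\ \text{ for } g=\bar v,\bar u. \tag{9}$$
*For a regular integer $p$, with the right sides evaluated at $x=p+\frac12$,*
$$\Delta v(p)=\bar v'(1+O(\zeta)),\quad\Delta u(p)=\bar u'(1+O(\zeta)),\quad w(p)+w(p+1)=2\bar w+O(\zeta). \tag{10}$$
*In case (i), $v_1$ is decreasing on all of $[0,\infty)$.*

*Proof. Case (i).* Differentiate $1+v_1=(1+T_1)(\tau-\theta/J)$, using $\dot J=-2U_3$:
$$-\dot v_1=T_2(\tau-\theta/J)+2\theta(1+T_1)U_3/J^2. \tag{11}$$
If $\theta\ge0$, this is at least $T_2$. If $-1/3<\theta<0$, use $(1+T_1)U_3=JU_3+sT_2U_3\le(2J-1)T_2$ to get
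$$-\dot v_1\ge T_2\big(\tau+\theta(3J-2)/J^2\big)\ge T_2(\tau+9\theta/8)\ge T_2/4 .$$
So $v_1$ decreases everywhere, and $-v_1'\asymp T_2$ at regular points.

Differentiate again at a regular point. Since $sT_2U_4\le T_2^2$,
$$\ddot v_1=2T_3(\tau-\theta/J)+6\theta U_4/J+O(T_2^2).$$
The two explicit terms sum to at least $2\min(1,3\tau-2)T_3$, because $U_4\le T_3$. As $v_1''=\ddot v_1/J^2+O(T_2^2)$, we get
$$v_1''\ge T_3/C-CT_2^2,\qquad|v_1''|\lesssim T_3.$$

Next,
$$\dot\mu_j=-\frac{s+(2\tau-1)d_j}{(s+d_j)^3}<0,\qquad\ddot\mu_j=\frac{2(s+(3\tau-2)d_j)}{(s+d_j)^4}>0 .$$
Hence $0\le-\Omega'\lesssim T_3$ and $-CT_2T_3\le\Omega''\le CT_4$. By (2) and (5), it follows that
$$-u_1'\asymp T_1T_2,\qquad u_1''\ge T_1(T_3/C-CT_2^2),\qquad|u_1''|\lesssim T_1T_3.$$
This proves (9). These derivative bounds also let us move the right sides in Lemma 6 to $p+\frac12$, which proves (10).

*Case (ii).* Here $h=O(1)$. At a regular point, $s\ge1/\rho_0-A$ and $x-n=s-U_1\ge s-AA_1$. So $x-n$ is large, $x-n\asymp x$, $T_k\asymp n/x^k$ and $\eta\asymp1/x$. Now (9) follows by differentiating $v_2$ and $u_2$.

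For (10), replace $D$ by $\beta D$, with $0\le\beta\le1$ and $\tau$ fixed. We have $\|D\|\le A$ and $\|K\|\le\|W^{-1}\|$. Both $p\|W^{-1}\|$ and $\|z\|^2/n$ have bounded moments. Up to factors polynomial in these two variables, for $i\le2$ and uniformly in $\beta$,
$$\|\partial_\beta^iV_1\|+\|\partial_\beta^iV_2\|\lesssim p^{-1-i},\qquad\text{and so, by (7),}\qquad\|\partial_\beta^iN\|_1\lesssim np^{-2-i}.$$
By (8), $\partial_\beta^2\Delta v=O(np^{-4})$ and $\partial_\beta^2\Delta u=O(n^2p^{-5})$.

At $\beta=0$ we have $M=W^{-1}$ and $\partial_\beta M=(\tau-2)W^{-1}DW^{-1}$. The expectations defining $\partial_\beta v$ and $\partial_\beta u$ there are linear in $D$. By rotation invariance, we may replace $D$ in them by $({\rm tr}D/n)I$. Taylor's theorem and Proposition 1(d) then give, at $\beta=1$,
$$\Delta v=\Delta v_0-h\Delta v_*+O(np^{-4}),\qquad\Delta u=\Delta u_0-2h\Delta u_*+O(n^2p^{-5}).$$

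Each difference on the right may be replaced by the derivative at $x=p+\frac12$, within the same errors. The explicit formulas show that, up to factors $1+O(n/x)$,

- $-v_*'$ and $v_0''$ both equal $2nx^{-3}$;
- $-2u_*'$ and $u_0''$ both equal $6n(n+2)x^{-4}$.

Therefore
$$\Delta v=v_0'(x+h)+O(n^2x^{-4}),\qquad\Delta u=u_0'(x+h)+O(n^3x^{-5}).$$
Both relative errors are $O(n/x^2)=O(T_2)$. The last claim of (10) holds because $\partial_\beta w$ and $(2v_0+u_0)'$ are $O(n/p^2)$. ∎

**Lemma 8.** *In both cases $x_0\le m-1$. If $x_0>0$, then $p^*>x_0+1$, and in case (i) we also have $\min_{[0,x_0+1]}F_1>\inf_{[0,m)}F_1$.*

*Proof.* Let $p_1=m-\lceil\sqrt m\rceil$. Since $s'\le1$, we have $s(p_1)\ge m/(2A)$ for large $m$. So $T_1(p_1)\le2A$ and $\rho(p_1)\le2A/m$, and $p_1$ is regular. By Lemma 6, both $f(p_1)$ and $F_1(p_1)$ equal $v_1(p_1)^2+O(m^{-1/2})$.

Recall that $f\ge v^2$ and $F_1\ge v_1^2$. It suffices to show that, on $[0,x_0+1]$, the function $v$ exceeds $v_1(p_1)$ by a positive amount depending only on $A$ and $\rho_0$, and that $v_1$ does too in case (i). Since $x_0>0$, one of the two regularity conditions is an equality at $x_0$.

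Suppose $T_1(x_0)=A_1$. At $\lceil x_0\rceil+1$ we have $T_1\ge A_1/2$ by (2), and $E\,{\rm tr}K\ge A_1/4$ by Lemma 5. Both quantities decrease with the training size. By (1) and (5), $v$ and $v_1$ are at least $3A^2$ on $[0,x_0+1]$, whereas $v_1(p_1)\le2A^2$.

Suppose instead that $\rho(x_0)=\rho_0$. Then $\min d_j\le1/\rho_0$ and $x_0\le(1+A_1)/\rho_0$. In case (ii), (1) gives $v(p)\ge n/(A^2+p)$, whereas $v_1(p_1)\le2A^2n/m$. This suffices for large $m$.

In case (i), $\tau-\theta/J\le\max(1,\tau)\le3\tau/2$, so (5) gives
$$v_1\le\tau\sum_j\frac{d_j+3s/2}{(d_j+s)^2}\le\sum_j\frac{\tau}{d_j+s/2}.$$
Take $m$ so large that $s(p_1)/2\ge\tau(x_0+1)+1$ and $p_1\ge x_0+2$. For $p\le x_0+1$, each term of the sum in (1) exceeds the corresponding term above at $p_1$. The term with the smallest $d_j$ supplies the required gap for $v$. The gap for $v_1$ holds because $v_1$ is decreasing and $-v_1'\gtrsim T_2\gtrsim\rho_0^2$ on $[x_0+1,x_0+2]$. ∎

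## 3 Main Result

**Theorem 9.** *For each $A\ge2$ there is a $C$, depending only on $A$, with the following property. Suppose that $m\ge C$, $1/A\le\tau\le A$ and $s(m)\ge m/A$. Let $p^*$ be any minimizer of* IM.

*(i) If $\tau\ge 2/3+1/A$, then $F_1$ has a unique minimizer $x_1$ on $[0,m)$, and $|p^*-x_1|\le \frac12+C(m-x_1)/m$.*

*(ii) If $\max_j d_j\le A$, then $F_2$ has a unique minimizer $x_2$ on $(n+3-h,m)$, and $|p^*-x_2|\le\frac12+C\min(n^{1/3}m^{-2/3},m^{-1/2})$.*

*Proof.* Let $F$ be $F_1$ or $F_2$ according to the case. For $x\in[x_0,m)$ put
$$q=m-x,\qquad G=q^2|\bar u'|+2q|\bar w'|\asymp q^2T_1T_2+qT_2,\qquad\Lambda=\log(2\bar w/G).$$
Then $q^2F'=2\bar w-G$, so $F'$ has the sign of $\Lambda$.

*The sign of an increment.* Let $p\le m-2$ be regular and $x=p+\frac12$. By Lemma 2 and (10),
$$(q^2-\tfrac14)\Delta f(p)=(q^2-\tfrac14)\Delta u+2q\Delta w+w(p)+w(p+1)=2\bar w(1+O(\zeta))-G(1+O(\zeta)).$$
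So there is a constant $C_1$ such that, with $\Lambda_\pm=\Lambda\pm C_1\zeta$,
$$\Lambda_-(p+\tfrac12)>0\ \Rightarrow\ \Delta f(p)>0,\qquad\Lambda_+(p+\tfrac12)<0\ \Rightarrow\ \Delta f(p)<0. \tag{12}$$

*The growth of $\Lambda$.* Differentiating $G$ and using (9) gives $\Lambda'\ge1/q+\eta/C-CT_2$. Wherever $\Lambda\ge-1$ we have $G\lesssim1$, and so
$$q^2T_1T_2\lesssim1,\qquad qT_2\lesssim(T_2/T_1)^{1/2}\le\rho^{1/2}. \tag{13}$$
Also $|\zeta'|\le3\rho\zeta\lesssim\rho_0\eta$. For small $\rho_0$ we conclude that
$$\Lambda',\ \Lambda_+',\ \Lambda_-'\ \gtrsim\ 1/q+\eta\qquad\text{wherever }\Lambda\ge-1. \tag{14}$$
Since $\Lambda\to\infty$ as $x\to m$, the set where $\Lambda\ge-1$ is an interval ending at $m$.

Let $x_*$ be the first point of $[x_0,m)$ at which $\Lambda\ge0$. It is the unique minimizer of $F$ on $[x_0,m)$. If $x_*>x_0$, then $G(x_*)=2\bar w(x_*)$, and (13) gives
$$q^2T_1T_2\asymp1\quad\text{at }x_*. \tag{15}$$
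In that event $q$ is large, because $T_1T_2\lesssim\rho_0$. Together with Lemma 8, this shows that $x_*\le m-1$ always.

*Locating $p^*$.* Let
$$\delta=C_2\frac{\zeta q}{1+\eta q},\quad\text{evaluated at }x_*,$$
where $C_2$ is a large constant. We have $\delta\lesssim C_2\min(1,\rho_0q)$. So for small $\rho_0$, the functions $q$ and $\eta$ stay within a factor 2 of their values at $x_*$ on the regular points within distance $\delta$.

Integrate (14), starting from $\Lambda_-(x_*)\ge-C_1\zeta(x_*)$. For large $C_2$ this gives $\Lambda_->0$ on $[x_*+\delta,m)$.

Similarly, $\Lambda_+(x)<0$ whenever $x_0\le x\le x_*-\delta$. If $\Lambda(x)<-1$, this holds because $C_1\zeta<1$. Otherwise, integrate (14) over $[x,x_*]$ and use $\Lambda(x_*)=0$.

By Lemma 8, $p^*$ is regular, and so is $p^*-1$ if $p^*\ge1$. If $p^*\ge1$, then $\Delta f(p^*-1)\le0$, so (12) gives $p^*-\frac12\le x_*+\delta$. If $p^*\le m-2$, then $\Delta f(p^*)\ge0$, so $p^*+\frac12\ge x_*-\delta$. These inequalities are trivial at $p^*=0$ and $p^*=m-1$ respectively. Hence
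$$|p^*-x_*|\le\tfrac12+\delta. \tag{16}$$

*Case (i).* By Lemma 8, $x_*$ is the unique minimizer of $F_1$ on $[0,m)$. Since $\eta x\le\rho x\lesssim1$,
$$\delta=\frac{C_2\,q}{\eta^{-1}+q}\lesssim\frac q{x_*+q}=\frac{m-x_*}m .$$

*Case (ii).* By (13), $\delta\lesssim qT_2\lesssim\rho_0^{1/2}$, so $\delta<\frac12$. Also $x_0>0$, since $\rho(0)\ge1/A$. Lemma 8 and (16) give $x_*>x_0$, so $F_2'(x_*)=0$.

On $(n+3-h,m)$ we have
$$\bar w=\Big(1+\frac n{x+h-n-1}\Big)\Big(1+\frac n{x+h-n-3}\Big).$$
Thus $\bar w/(m-x)$ is a product of log-convex functions, and $u_2$ is strictly convex. So $F_2$ is strictly convex and $x_*$ is its unique minimizer.

Finally, (15) reads $q^2n^2\asymp x_*^3$, which implies $x_*\asymp\min(m,(mn)^{2/3})$. Therefore
$$\delta\lesssim\frac n{x_*^2}\min(q,x_*)\asymp\min\big(x_*^{-1/2},\,n/x_*\big)\lesssim\min\big(m^{-1/2},\,n^{1/3}m^{-2/3}\big).$$
The last step follows by treating $n\le\sqrt m$ and $n\ge\sqrt m$ separately. ∎

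## 4 Explicit Computations

We evaluate the split in three regimes, and then show that the threshold in part (i) is needed. The first regime is that of [1].

**Corollary 10.** *Fix $n$, $\Sigma$ and $\alpha,c,\sigma>0$. As $m\to\infty$, $p^*$ is within $\frac12+O(m^{-1/3})$ of*
$$(n(n+2))^{1/3}m^{2/3}-\frac{2n^{2/3}(n+1)}{3(n+2)^{1/3}}m^{1/3}+\frac{n^2+n+6}3-\alpha\Big(2-\frac{\alpha c^2}{\sigma^2}\Big)\frac{{\rm tr}\,\Sigma^{-1}}n .$$

*Proof.* Part (ii) applies for large $A$. The number $x_2+h$ minimizes the least squares metric $u_0(x)+2(1+2v_0(x)+u_0(x))/(m'-x)$ with $m'=m+h$. By the expansion in [2, Section 2.3], that minimizer equals the first three displayed terms, evaluated at $m'$, plus $O(m^{-1/3})$. Replacing $m'$ by $m$ costs $O(m^{-1/3})$. The fourth term is $-h$. ∎

**Corollary 11.** *Let $m\to\infty$ under the hypotheses of part (ii), with $A$ fixed. Then*
$$n(n+2)(m-p^*)^2\sim (p^*)^2(p^*-n).$$
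*If $n/\sqrt m\to\ell<\infty$, then $p^*/m$ tends to the root $\varphi\in[0,1)$ of $\varphi^3=\ell^2(1-\varphi)^2$. If $n/\sqrt m\to\infty$, then $m-p^*\sim m\sqrt{m-n}/n$.*

*Proof.* By (15), both $x_2$ and $q=m-x_2$ tend to infinity. By (13), $qT_2\to0$, so $F_2'(x_2)=0$ gives $2\bar w\sim q^2|u_2'|$. At $x=x_2$ we have $\bar w\sim x^2/(x-n)^2$ and $|u_2'|\sim2n(n+2)/(x-n)^3$. Since $p^*=x_2+O(1)$, the first claim follows, and it implies the others. ∎

In this setting the training fraction therefore vanishes exactly when $n=o(\sqrt m)$.

**Corollary 12.** *Let $\lambda_j=j^{-r}$ with $r>1$, let $n\ge m$, and fix $\alpha,c,\sigma$ with $\tau>2/3$. Put*
$$\Gamma=\Big(1-\frac1r\Big)\left(\frac{\pi(r+\tau-1)}{r^2\alpha^{1/r}\sin(\pi/r)}\right)^2 .$$
*As $m\to\infty$,*
$$p^*\sim(\Gamma m^2)^{r/(3r-2)}\ \ (r>2),\qquad\frac{p^*}{m-p^*}\to\sqrt\Gamma\ \ (r=2),\qquad m-p^*\sim\frac{m^{3/2-1/r}}{\sqrt\Gamma}\ \ (r<2).$$

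*Proof.* The trace of $\Sigma$ is bounded, so part (i) applies. Since $T_1T_2\ge(x+\alpha)^{-3}$, (13) forces $x_1\to\infty$.

Let $\nu=1-1/r$ and $B=\pi/(r\alpha^{1/r}\sin(\pi/r))$. At $x=x_1$ we have $s\sim x$, and comparing sums with integrals gives
$$T_1\sim Bx^{-\nu},\qquad T_2\sim\nu Bx^{-\nu-1},\qquad T_3\sim\tfrac12\nu(\nu+1)Bx^{-\nu-2}.$$
Use $U_{k+1}=T_k-sT_{k+1}$ in (5) and (11). This gives $v_1\sim B(1+\theta/r)x^{-\nu}$ and $-v_1'\sim\nu v_1/x$. Also $\Omega'=O(T_3)=o(T_1T_2)$.

The equation $F_1'(x_1)=0$ and (13) now yield $\Gamma(m-x_1)^2\sim x_1^{3-2/r}$. The three cases follow, since $p^*=x_1+O(1)$. ∎

For these spectra the training exponent always exceeds $2/3$, and the penalty enters the leading constant.

**Proposition 13.** *For each $\tau\in(0,2/3)$ there are models with this $\tau$, with $m\to\infty$ and $s(m)/m\to1$, in which* IM *has two minimizers at least a constant times $m^{4/5}$ apart.*

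*Proof.* Let $L$ be a large integer. Take $m=L^5$, $n=1+L^{20}$, $d_1=L^4$ and $d_j=L^{22}/\ell$ for $j\ge2$. Here $\ell$ ranges over a compact interval $[\ell_-,\ell_+]\subset(0,\infty)$ chosen below, on which the constants may depend. Then $T_1=O(L^{-2})$, $T_2=O(L^{-8})$, and every point is regular.

Put $t=p/L^4$ and $g(t)=(t+\tau)/(1+t)^2$. By (5), uniformly for $p<m$,
$$v_1(p)=\tau\ell L^{-2}+L^{-4}g(t)+O(L^{-6}).$$
Apply Lemmas 2 and 6, writing $1/(m-p)=1/m+p/(m(m-p))$. Up to a term independent of $p$,
$$\tfrac12L^6f(p)=\tau\ell g(t)+\frac{t\,(1+O(L^{-2}))}{1-t/L}+O(L^{-2}).$$
So the rescaled minimizers are bounded. Along any sequence with $L\to\infty$ and $\ell$ convergent, their limit points minimize the limiting function $\tau\ell g(t)+t$ on $[0,\infty)$.

That function is strictly concave on $(0,2-3\tau)$, so it has no minimizer there. Choose $\ell_-$ so small that $0$ is its only minimizer, and $\ell_+$ so large that $0$ is not a minimizer.

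By compactness, for large $L$ no rescaled minimizer of $f$ lies in the middle third of $(0,2-3\tau)$, whatever the value of $\ell$. The minimizers lie to its left at $\ell_-$ and to its right at $\ell_+$. Since each $f(p)$ is continuous in $\ell$, the values of $\ell$ with a minimizer on the left form a closed set, as do those with a minimizer on the right. These two nonempty sets cover $[\ell_-,\ell_+]$, so they intersect. ∎

Thus, for $\tau<2/3$ and general $\Sigma$, no single formula can be within a bounded distance of every minimizer.

## 5 Discussion

The $m^{2/3}$ law of [1], and its independence of the penalty, rely on fixed dimension. Even there the penalty shifts the optimum by $h$ rows. With many features, the optimal training fraction can tend to zero, to one, or to a value in between, and Theorem 9 determines which occurs.

Our proofs use Gaussian data, $\tau$ bounded above and below, and $s(m)\gtrsim m$. The last condition excludes nearly square designs with a very small penalty. We have not computed $C$ or run simulations. Part (i) identifies the split up to rounding when the test fraction is small, and otherwise up to a bounded number of rows. The question in [1] about trees and deep networks is not addressed here.
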